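# Sharp growth conditions on the Hamiltonian for strong minima in the optimal control of semi-linear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of a semi-linear elliptic equation in dimension $n$. The control is scalar and subject to bounds, and the data are measurable in space with locally Lipschitz second derivatives. Bayen, Bonnans and Silva proved that a Pontryagin extremal is a strong local minimum if the Hessian of the Lagrangian is coercive on the critical cone and the Hamiltonian grows quadratically. We determine how far the second hypothesis can be weakened. It can be replaced by a capacitary inequality, and by nothing weaker: whenever this inequality fails, the extremal is not a strong local minimum of some problem with the same Hamiltonian increment and the same Hessian on the critical cone. If $n\ge2$ and the bounds stay uniformly apart, growth of order $\gamma$ in $L^2$ of the integrated Hamiltonian is enough exactly when $\gamma<2+\frac4{n+4}$, with a polynomial counterexample at the endpoint. If the bounds may touch, no exponent larger than $2$ is enough.

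**Keywords.** Elliptic optimal control, strong minima, critical cone, growth of the Hamiltonian, capacity, critical exponent.

**MSC.** 49K20, 35J61, 31C15.

## 1 Introduction

For control problems with bounds, stationarity and coercivity of the Hessian on the critical cone do not imply local optimality; see Dunn [11] and [17, example 4.1]. Three remedies are in use. One can enlarge the cone [7, 8, 12], or ask for coercivity of a combination of the first two variations [6]. For bang-bang controls, one can impose a structural condition on the switching function and exploit the resulting curvature [9, 10]. Finally, one can keep the ordinary cone and add a growth condition on the Hamiltonian.

The third approach was developed for ordinary differential equations in [5, 16]. Bayen, Bonnans and Silva [1] brought it to elliptic equations; related results are in [2, 4]. By [1, theorem 4.23], the cost grows quadratically in the strong sense if and only if the Hessian is coercive on the critical cone and the Hamiltonian grows quadratically, uniformly in space. All the results of this type that we know of require quadratic growth of the Hamiltonian.

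We ask how much growth is really needed. Let $E(x,v)$ be the increment of the Hamiltonian when $\bar u(x)$ is replaced by $v$, and let $\mathcal E(u)=\int_\Omega E(x,u(x))\,dx$. Assume that $\bar u$ is a Pontryagin extremal and that the Hessian is coercive on the critical cone. Under assumption **(H)** of section 2, we give two answers.

The first answer is an exponent (theorems 4.4 and 4.5). If $n\ge 2$ and the bounds stay uniformly apart, the inequality $\mathcal E(u)\ge c\|u-\bar u\|_2^\gamma$ guarantees strong local optimality exactly when
$$\gamma<2+\frac4{n+4}.$$
At the endpoint a counterexample is $\bar u=0$ in the problem
$$\min\int_\Omega\big(|x|^4u+u^3-\Lambda uy\big)\,dx,\qquad -\Delta y=u,\quad y|_{\partial\Omega}=0,\quad 0\le u\le1,$$
where $0\in\Omega$ and $\Lambda$ is large. For bounds that stay apart we also find the critical exponent in $L^r$, $1\le r<3$, and the one for problems without mixed state-control terms. If the bounds may touch, as they may in [1], the exponent $2$ cannot be raised.

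The second answer is a necessary and sufficient condition (theorem 4.8). The functions $E$ that guarantee strong local optimality are exactly those whose Legendre transform satisfies an inequality of Maz'ya type on sets of small measure. Under this condition we also compute the best local constant in $J(u)-J(\bar u)\ge c\,\mathcal E(u)$ (theorem 4.1). This covers strong minima at which the Hessian is negative definite and the second order Taylor polynomial of $J$ has no local minimum (example 4.7).

Several tools are borrowed. The splitting of a perturbation into a uniformly small part and a part of small support comes from [1, 5]. Measuring growth by a functional other than a squared norm follows the Milyutin school [15]. The dyadic truncation in proposition 3.4 is Maz'ya's [14]. As in [11, 17], our explicit examples concentrate perturbations near a zero of the multiplier, but ours satisfy the minimum principle.

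Section 2 describes the problem. Section 3 contains the expansion of the cost, a decomposition result and the capacitary condition. The main results are in section 4, and two technical lemmas are proved in the appendix.

## 2 Problem statement and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be nonempty, bounded and open, with a $C^{1,1}$ boundary. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $|B|$ for the Lebesgue measure of $B$. Positive constants $c,C$ may change from line to line. We use freely the measurable selection theorems for level sets and maximizers of Carathéodory functions [18, chapter 14].

For $0\le V\in L^\infty(\Omega)$, let $G_Vf\in H^1_0(\Omega)$ solve $-\Delta z+Vz=f$, and set $G:=G_0$. The maximum principle and elliptic regularity [13, chapters 8 and 9] give
$$G_Vf\ge0\ \text{ if } f\ge0,\qquad |G_Vf|\le G|f|,\qquad \|Gf\|_{W^{2,s}}\le C_s\|f\|_s\quad(1<s<\infty).\tag{2.1}$$
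For $f\in L^2(\Omega)$ define
$$[f]_1:=\Big(\int_\Omega|f|\,G|f|\,dx\Big)^{1/2}=\sup\Big\{\int_\Omega|f|z\,dx:\ 0\le z\in H^1_0(\Omega),\ \|\nabla z\|_2\le1\Big\},\qquad [f]_2:=\big\|G|f|\big\|_2 .$$
These are norms, nondecreasing in $|f|$. By the Cauchy–Schwarz and Poincaré inequalities,
$$\int_\Omega|f|\,G|g|\,dx\le[f]_1[g]_1,\qquad [f]_2\le C[f]_1.\tag{2.2}$$
Throughout, $m\in\{1,2\}$ and
$$q:=\min\{n,2m\}.$$
The following lemma is proved in the appendix.

**Lemma 2.1.**

(i) *If $0<\kappa<q/n$, then $[f]_m^2\le C\|f\|^2_{2/(1+\kappa)}\le C\,|\{f\ne0\}|^{\kappa}\|f\|_2^2$.*

(ii) *If $f\ge0$, then $\int_\Omega f\,G_Vf\,dx\ge(1+C\|V\|_\infty)^{-1}[f]_1^2$.*

(iii) *If $0\in\Omega$ and $O_\rho:=\{\rho/2<|x|<\rho\}$, then $[\mathbf 1_{O_\rho}]_m^2\ge c\rho^{n+q}$ for small $\rho$.*

Fix $a,b\in L^\infty(\Omega)$ with $a\le b$ and $|\{a<b\}|>0$. Set $\mathcal K(x):=[a(x),b(x)]$, and let $\mathcal K$ be the set of measurable $u$ with $u(x)\in\mathcal K(x)$ a.e. We consider the problem
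$$\min_{u\in\mathcal K}\ J(u):=\int_\Omega\ell(x,y_u,u)\,dx,\qquad -\Delta y_u+\varphi(x,y_u,u)=0\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega.\tag{$\mathcal{CP}$}$$
The following assumption is in force in the whole article.

**(H)** The functions $\ell$ and $\varphi$ are measurable in $x$ and $C^2$ in $(y,u)$. They and their first and second derivatives in $(y,u)$ are bounded and Lipschitz on bounded sets of $(y,u)$, uniformly in $x$. Moreover, $\varphi_y(x,y,u)\ge0$ for $y\in\mathbb R$ and $u\in\mathcal K(x)$.

This is the setting of [1] without continuity in $x$. The state $y_u\in H_0^1(\Omega)\cap C(\overline\Omega)$ exists, is unique, and is bounded uniformly in $u\in\mathcal K$; see [19, chapter 4] and (2.1).

A control $\bar u\in\mathcal K$ is a *strong*, *$L^1$-weak* or *weak* local minimum if it minimizes $J$ among the $u\in\mathcal K$ for which, respectively, $\|y_u-y_{\bar u}\|_\infty$, $\|u-\bar u\|_1$ or $\|u-\bar u\|_\infty$ is small. Each notion implies the next one, by (3.3) below.

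Fix $\bar u\in\mathcal K$ with state $\bar y$. Let $H(x,y,p,u):=\ell(x,y,u)-p\varphi(x,y,u)$, and let $\bar p\in H_0^1(\Omega)\cap C(\overline\Omega)$ solve $-\Delta\bar p=H_y(x,\bar y,\bar p,\bar u)$. Derivatives written without arguments are evaluated along $(\bar y,\bar p,\bar u)$. Define the *excess*, its integral and its *quadratic modulus* by
$$E(x,v):=H(x,\bar y(x),\bar p(x),v)-H(x,\bar y(x),\bar p(x),\bar u(x)),$$
$$\mathcal E(u):=\int_\Omega E(x,u(x))\,dx,\qquad \alpha(x):=\inf_{v\in\mathcal K(x),\ v\ne\bar u(x)}\frac{E(x,v)}{|v-\bar u(x)|^2},$$
with $\inf\emptyset=+\infty$.

We always assume that $\bar u$ is a *Pontryagin extremal*, that is, $E(x,\cdot)\ge0$ on $\mathcal K(x)$ for a.a. $x$. This is the usual necessary condition for a strong minimum [1, 3]. The growth hypothesis of [1] is $\alpha\ge c>0$.

Call $t$ *feasible* at $x$ if $\bar u(x)+t\in\mathcal K(x)$. For such $t$ we have $H_ut\ge0$. Hence, for some constant $L>0$,
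$$\big|E(x,\bar u(x)+t)-|H_u||t|-\tfrac12H_{uu}t^2\big|\le L|t|^3.\tag{2.3}$$
On the set $Z:=\{H_u=0,\ a<b\}$ this gives $H_{uu}\ge2\alpha\ge0$. The *critical cone* is
$$\mathcal C:=\{v\in L^2(\Omega):\ v=0\text{ off }Z,\ \ v\ge0\text{ on }\{\bar u=a\},\ \ v\le0\text{ on }\{\bar u=b\}\}.$$
With $\zeta[v]:=-G_{\varphi_y}(\varphi_uv)$, the Hessian of the Lagrangian is $Q:=D+2N$, where
$$D(v):=\int_\Omega H_{uu}v^2\,dx,\qquad N(v):=\int_\Omega\big(H_{yu}v\,\zeta[v]+\tfrac12H_{yy}\zeta[v]^2\big)\,dx.$$
The second order condition of [1] is that, for some $c_0>0$,
$$Q(v)\ge c_0\|v\|_2^2\quad\text{for all }v\in\mathcal C.\tag{SOC}$$

We call the problem *uncoupled* if $H_y(x,\bar y(x),\bar p(x),v)$ does not depend on $v\in\mathcal K(x)$. This holds when each of $\ell,\varphi$ is a function of $(x,y)$ plus a function of $(x,u)$. In statements involving both the cost and $m$, the value $m=1$ is always allowed, and **$m=2$ is allowed only for uncoupled problems**.

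## 3 Expansions for the cost function

### 3.1 An exact expansion

For $u\in\mathcal K$ set $\delta u:=u-\bar u$, $\delta y:=y_u-\bar y$, and
$$\delta\varphi:=\varphi(x,\bar y,u)-\varphi(x,\bar y,\bar u),\qquad \delta H_y:=H_y(x,\bar y,\bar p,u)-H_y,$$
$$V_u:=\int_0^1\varphi_y(x,\bar y+\theta\delta y,u)\,d\theta,\qquad h_u:=2\int_0^1(1-\theta)H_{yy}(x,\bar y+\theta\delta y,\bar p,u)\,d\theta.$$
Then $V_u\ge0$. After enlarging $L$,
$$|\delta\varphi|+|\delta H_y|\le L|\delta u|,\qquad |V_u-\varphi_y|+|h_u-H_{yy}|\le L(|\delta y|+|\delta u|).\tag{3.1}$$
The identity below is the classical increment formula behind the minimum principle.

**Lemma 3.1.** *For every $u\in\mathcal K$ we have $\delta y=-G_{V_u}\delta\varphi$ and*
$$J(u)-J(\bar u)=\mathcal E(u)+R(u),\qquad R(u):=\int_\Omega\big(\delta H_y\,\delta y+\tfrac12h_u\,\delta y^2\big)\,dx.\tag{3.2}$$
*Moreover, $|R(u)|\le C[\delta u]_m^2$ and $|R(u)|\le C\|\delta y\|_\infty$.*

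*Proof.* Subtracting the two state equations gives $-\Delta\delta y+V_u\delta y=-\delta\varphi$. It also gives
$$\int_\Omega\bar p\,\big(\varphi(x,y_u,u)-\varphi(x,\bar y,\bar u)\big)\,dx=\int_\Omega\bar p\,\Delta\delta y\,dx=-\int_\Omega H_y\,\delta y\,dx.$$
Therefore
$$J(u)-J(\bar u)=\int_\Omega\big(H(x,y_u,\bar p,u)-H(x,\bar y,\bar p,\bar u)-H_y\,\delta y\big)\,dx,$$
and Taylor's formula in $y$ yields (3.2). The bounds follow from $|\delta y|\le LG|\delta u|$, (2.2) and (3.1). For $m=2$ we use that $\delta H_y=0$. □

Since $\mathcal K$ is bounded in $L^\infty(\Omega)$, the inequality $|\delta y|\le LG|\delta u|$ and (2.1) also show that
$$\|\delta u\|_1\to0\quad\Longrightarrow\quad\|\delta y\|_\infty\to0.\tag{3.3}$$

### 3.2 A decomposition result

The decomposition in [1, theorem 3.5] has a remainder $o(\|\delta u\|_2^2)$. This is too large for our purpose, since $\mathcal E(u)$ may be much smaller than $\|\delta u\|_2^2$. In the next version, the large part of the perturbation enters the remainder only through the weak norm $[\,\cdot\,]_m$.

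**Proposition 3.2.** *Let $u_k\in\mathcal K$ with $\|\delta u_k\|_1\to0$, let $t_k>0$, and let $A_k\subset\Omega$ be measurable with $\|\mathbf 1_{A_k}\delta u_k\|_\infty\to0$. Set*
$$v_k:=\mathbf 1_{A_k}\delta u_k/t_k,\qquad w_k:=\mathbf 1_{\Omega\setminus A_k}\delta u_k/t_k,$$
*and suppose that $v_k\rightharpoonup v$ in $L^2(\Omega)$. Then*
$$\big|t_k^{-2}R(u_k)-N(v)\big|\le C[w_k]_m\big([v_k]_m+[w_k]_m\big)+o(1),$$
*where $C$ depends only on the problem and on $\bar u$.*

*Proof.* An index $k$ indicates evaluation at $u_k$. Write $\delta y_k/t_k=\xi_k+\eta_k$, where $\xi_k:=-G_{V_k}(\mathbf 1_{A_k}\delta\varphi_k/t_k)$. By (2.1) and (3.1), $|\xi_k|\le LG|v_k|$ and $|\eta_k|\le LG|w_k|$. With $f_k:=\delta H_{y,k}/t_k$ we have
$$t_k^{-2}R(u_k)=\int_\Omega\big(\mathbf 1_{A_k}f_k\xi_k+\tfrac12h_k\xi_k^2\big)dx+\int_\Omega\big(\mathbf 1_{\Omega\setminus A_k}f_k\xi_k+f_k\eta_k\big)dx+\int_\Omega h_k\eta_k\big(\xi_k+\tfrac12\eta_k\big)dx.$$
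The third integral is bounded in absolute value by $C[w_k]_2([v_k]_2+[w_k]_2)$. The second is bounded by $C[w_k]_1([v_k]_1+[w_k]_1)$, by (2.2), and it vanishes in the uncoupled case.

It remains to show that the first integral tends to $N(v)$. Since $\delta u_k\to0$ uniformly on $A_k$ and $v_k$ is bounded in $L^2(\Omega)$,
$$\mathbf 1_{A_k}\delta\varphi_k/t_k\rightharpoonup\varphi_uv,\qquad \mathbf 1_{A_k}f_k\rightharpoonup H_{yu}v\qquad\text{in }L^2(\Omega).$$
By (3.1) and (3.3), $V_k\to\varphi_y$ and $h_k\to H_{yy}$ boundedly and in measure. The sequence $\xi_k$ is bounded in $H^1_0(\Omega)$, and each of its weak limit points solves the equation defining $\zeta[v]$. Hence $\xi_k\to\zeta[v]$ strongly in $L^2(\Omega)$, and we can pass to the limit. □

### 3.3 A capacitary condition

For $s\ge0$ and a measurable set $B\subset\Omega$, define
$$E^*(x,s):=\max_{v\in\mathcal K(x)}\big\{s|v-\bar u(x)|-E(x,v)\big\},$$
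$$\operatorname{cap}(B):=\inf\big\{\|\nabla z\|_2^2:\ z\in H_0^1(\Omega),\ z\ge1\text{ a.e. on }B\big\}.$$
The function $E^*(x,\cdot)$ is nondecreasing and vanishes at $0$.

**Definition 3.3.** Condition **(Cap)** holds if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\int_BE^*(x,s)\,dx\le\varepsilon s^2\operatorname{cap}(B)\quad\text{whenever } s>0 \text{ and } |B|\le\delta.$$
The *small set condition* $(\mathbf S_m)$ holds if for every $\varepsilon>0$ there is $\delta>0$ such that
$$[\delta u]_m^2\le\varepsilon\,\mathcal E(u)\quad\text{whenever } u\in\mathcal K\text{ and }|\{u\ne\bar u\}|\le\delta.$$

These conditions involve only $\mathcal K$, $\bar u$ and $E$.

**Proposition 3.4.** *Conditions* (Cap) *and* $(\mathrm S_1)$ *are equivalent.*

*Proof.* a) Let $\varepsilon,\delta$ be as in $(\mathrm S_1)$. Let $|B|\le\delta$, and let $z\in H_0^1(\Omega)$ satisfy $z\ge1$ on $B$. Choose $u\in\mathcal K$ that attains $E^*(\cdot,s)$ on $B$ and equals $\bar u$ elsewhere. Then
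$$\int_BE^*(x,s)\,dx\le s\int_\Omega|\delta u||z|\,dx-\mathcal E(u)\le s\|\nabla z\|_2\sqrt{\varepsilon\mathcal E(u)}-\mathcal E(u)\le\tfrac\varepsilon4s^2\|\nabla z\|_2^2.$$
This proves (Cap).

b) Let $\varepsilon,\delta$ be as in (Cap). Let $B:=\{u\ne\bar u\}$ have measure at most $\delta$, and let $0\le z\in H^1_0(\Omega)$. For $j\in\mathbb Z$ set $B_j:=B\cap\{2^j<z\le2^{j+1}\}$. The test function $\min\{1,(2^{1-j}z-1)_+\}$ gives
$$\operatorname{cap}(B_j)\le4^{1-j}\int_{\{2^{j-1}<z<2^j\}}|\nabla z|^2\,dx.$$
Consequently,
$$\int_\Omega|\delta u|z\,dx-\mathcal E(u)\le\sum_j\int_{B_j}E^*(x,2^{j+1})\,dx\le\varepsilon\sum_j4^{j+1}\operatorname{cap}(B_j)\le16\varepsilon\|\nabla z\|_2^2.$$
Optimizing over positive multiples of $z$, we obtain $[\delta u]_1^2\le64\,\varepsilon\,\mathcal E(u)$. □

The next lemma is proved in the appendix.

**Lemma 3.5.** *Suppose that $(\mathrm S_m)$ holds. Then:*

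(i) *$[\delta u]_m^2\le C\mathcal E(u)$ for all $u\in\mathcal K$;*

(ii) *$\alpha>0$ a.e. in $\Omega$;*

(iii) *$\mathcal E(u_k)\to0$ implies $\|\delta u_k\|_1\to0$.*

Here are two ways of checking the condition.

**Lemma 3.6.**

(i) *If $1/\alpha\in L^{1/\kappa}(\Omega)$ for some $\kappa\in(0,q/n)$, then $(\mathrm S_m)$ holds.*

(ii) *If $\alpha\ge c\,d^{\,\beta}$, where $d:=\operatorname{dist}(\cdot,\partial\Omega)$ and $0\le\beta<2$, then $(\mathrm S_1)$ holds.*

*Proof.* Let $B:=\{u\ne\bar u\}$. For (i), lemma 2.1(i) and Hölder's inequality give
$$[\delta u]_m^2\le C\|\delta u\|_{2/(1+\kappa)}^2\le C\|1/\alpha\|_{L^{1/\kappa}(B)}\int_B\alpha\,\delta u^2\,dx\le C\|1/\alpha\|_{L^{1/\kappa}(B)}\,\mathcal E(u).$$
The factor in front of $\mathcal E(u)$ tends to $0$ with $|B|$.

For (ii), let $z\in H^1_0(\Omega)$ with $\|\nabla z\|_2\le1$. Then
$$\Big(\int_\Omega|\delta u|z\,dx\Big)^2\le C\mathcal E(u)\int_Bz^2d^{-\beta}\,dx\le C\mathcal E(u)\,\|z/d\|_2^{\beta}\,\|z\|_{L^2(B)}^{2-\beta}.$$
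Hardy's inequality bounds $\|z/d\|_2$. By Sobolev's inequality, $\|z\|_{L^2(B)}\to0$ as $|B|\to0$, uniformly in $z$. □

**Remark 3.7.** Degeneracy at the boundary occurs naturally. Suppose that $\ell$ does not depend on $u$ and that $\operatorname{ess\,inf}(b-a)>0$. Then $\alpha\le C|\bar p|$, and $\bar p$ vanishes on $\partial\Omega$. The growth hypothesis of [1] therefore never holds for such problems, whereas lemma 3.6(ii) allows $\alpha$ to vanish linearly at $\partial\Omega$.

## 4 Optimality conditions

### 4.1 Second order conditions under the small set condition

Suppose that $(\mathrm S_m)$ holds. By lemma 3.5(ii), $\mathcal E(u)>0$ for $u\ne\bar u$ and $D(v)>0$ for $v\in\mathcal C\setminus\{0\}$. We can thus define
$$\lambda:=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\frac{J(u)-J(\bar u)}{\mathcal E(u)}:\ u\in\mathcal K\setminus\{\bar u\},\ \|\delta y\|_\infty\le\varepsilon\Big\},\qquad \mu:=\inf_{v\in\mathcal C\setminus\{0\}}\frac{Q(v)}{D(v)}.$$

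**Theorem 4.1.** *If the Pontryagin extremal $\bar u$ satisfies $(\mathrm S_m)$, then $\lambda=\min\{1,\mu\}$.*

*Proof.* Lemmas 3.1 and 3.5(i) give $|R|\le C\mathcal E$, so $\lambda$ is finite. Set $\lambda_0:=\min\{1,\mu\}$.

a) We show that $\lambda\le\lambda_0$. If $u_k\neq\bar u$ and $|\{u_k\ne\bar u\}|\to0$, then $R(u_k)=o(\mathcal E(u_k))$ by lemma 3.1 and $(\mathrm S_m)$. With (3.3), this gives $\lambda\le1$.

Next, let $v\in\mathcal C\setminus\{0\}$ be such that $\bar u+tv\in\mathcal K$ for small $t>0$. By (2.3) and proposition 3.2 with $A_k=\Omega$,
$$t^{-2}\mathcal E(\bar u+tv)\to\tfrac12D(v),\qquad t^{-2}R(\bar u+tv)\to N(v)\qquad\text{as }t\downarrow0.$$
Hence $\lambda\le Q(v)/D(v)$. Every $v\in\mathcal C\setminus\{0\}$ is the $L^2$ limit of the directions $v\mathbf 1_{\{a\le\bar u+v/j\le b\}}$, which are of this kind for large $j$. Therefore $\lambda\le\mu$. In particular, $\lambda_0$ is finite.

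b) For the reverse inequality, take $u_k\ne\bar u$ with $\|\delta y_k\|_\infty\to0$ and
$$1+t_k^{-2}R(u_k)\to\lambda,\qquad t_k:=\mathcal E(u_k)^{1/2}.$$
By lemma 3.1, $R(u_k)\to0$. If $t_k\not\to0$, it follows that $\lambda=1\ge\lambda_0$. So assume that $t_k\to0$. Then $r_k:=\|\delta u_k\|_1^{1/2}\to0$ by lemma 3.5(iii).

Fix $\varepsilon\in(0,1)$, and let $\delta$ correspond to $\varepsilon^2$ in $(\mathrm S_m)$. By lemma 3.5(ii) there is $\tau>0$ with $|\{\alpha<\tau\}|\le\delta/2$. Set
$$A_k:=\{\alpha\ge\tau\}\cap\{|\delta u_k|\le r_k\},$$
and define $v_k,w_k$ as in proposition 3.2. By Chebyshev's inequality, $|\Omega\setminus A_k|\le\delta/2+r_k\le\delta$ for large $k$. Thus
$$[w_k]_m\le\varepsilon,\qquad [v_k]_m\le C,\qquad \|v_k\|_2^2\le1/\tau.\tag{4.1}$$
Here $C$ comes from lemma 3.5(i) and does not depend on $\varepsilon$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2(\Omega)$.

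c) Integrating (2.3) over $A_k$ gives $\int_\Omega|H_u||v_k|\,dx=O(t_k)$, so $H_uv=0$ a.e. The sign conditions on $v_k$ pass to the weak limit, and hence $v\in\mathcal C$. Integrating (2.3) over $A_k\cap Z$ gives
$$\tfrac12\int_ZH_{uu}v_k^2\,dx\le1+Lr_k/\tau.$$
Since $H_{uu}\ge0$ on $Z$, weak lower semicontinuity yields $\frac12D(v)\le1$. Therefore
$$N(v)=\tfrac12\big(Q(v)-D(v)\big)\ge\tfrac12(\lambda_0-1)D(v)\ge\lambda_0-1.$$
Proposition 3.2 and (4.1) now give $\lambda\ge1+N(v)-C\varepsilon\ge\lambda_0-C\varepsilon$. We conclude by letting $\varepsilon\downarrow0$. □

**Corollary 4.2.** *If the Pontryagin extremal $\bar u$ satisfies $(\mathrm S_m)$, the following assertions are equivalent:*

(i) *There are $c,\varepsilon>0$ such that $J(u)\ge J(\bar u)+c\,\mathcal E(u)$ for all $u\in\mathcal K$ with $\|\delta y\|_\infty\le\varepsilon$.*

(ii) *There is $c>0$ such that $Q\ge cD$ on $\mathcal C$.*

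*They hold under* (SOC), *and they imply that $\bar u$ is a strict strong local minimum.*

*Proof.* The assertions say that $\lambda>0$ and that $\mu>0$. Since $H_{uu}$ is bounded, (SOC) implies (ii). □

By lemma 3.6(i), the case $\alpha\ge c>0$ gives the sufficiency part of [1, theorem 4.23].

### 4.2 The critical growth exponent

For $1\le r<3$ and $\gamma>0$, consider the condition that, for some $c>0$,
$$\mathcal E(u)\ge c\|u-\bar u\|_r^\gamma\quad\text{for all }u\in\mathcal K.\tag{4.2}$$
It becomes weaker as $\gamma$ increases, because $\mathcal K$ is bounded. Define
$$\gamma_m(r):=r\,\min\Big\{\frac{n+q}{n},\ \frac{n+3q}{n+rq}\Big\}\in(r,3).$$
The values for $r=1$ and $r=2$ are as follows.

| | $\gamma_m(1)$ | $\gamma_m(2)$ |
|---|---|---|
| general problems ($m=1$), $n\ge2$ | $1+2/n$ | $2+4/(n+4)$ |
| uncoupled problems ($m=2$), $n\ge4$ | $1+4/n$ | $2+8/(n+8)$ |
| $n\le2m$ | $2$ | $8/3$ |

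When $\gamma>2$, inequality (4.2) says little about perturbations of very small amplitude. The point of the next proof is that, by (2.3), a small value of $\alpha$ can always be detected at an amplitude that is not too small.

**Proposition 4.3.** *Let $b-a\ge d_0>0$ a.e., $1\le r<3$ and $0<\gamma<\gamma_m(r)$. Suppose that there are $c,C,\delta_0>0$ such that*
$$\mathcal E(u)+C[\delta u]_m^2\ge c\|\delta u\|_r^\gamma\quad\text{whenever }u\in\mathcal K\text{ and }|\{u\ne\bar u\}|\le\delta_0.\tag{4.3}$$
*Then $(\mathrm S_m)$ holds.*

*Proof.* Increasing $\gamma$ if necessary, we may assume that $r<\gamma<\gamma_m(r)$. Set $\nu:=\gamma/r-1>0$ and $\theta:=\min\{1,3-\gamma\}>0$. The inequality $\gamma<\gamma_m(r)$ is equivalent to $\nu/\theta<q/n$. Choose $\kappa_0$ and $\kappa$ with
$$\nu/\theta<\kappa_0<\kappa<q/n.$$

a) Let $0<\tau\le\min\{1,d_0\}/2$ and $\alpha(x)<\tau$. We claim that some feasible $t$ satisfies
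$$|t|\ge\tau,\qquad E(x,\bar u(x)+t)\le(1+2L)\tau t^2.\tag{4.4}$$
There is a feasible $t_0\neq0$ with $E(x,\bar u(x)+t_0)<\tau t_0^2$. If $|t_0|\ge\tau$, take $t=t_0$. Otherwise, choose a feasible $t\in\{\tau,-\tau\}$, which exists because $b-a\ge2\tau$. Applying (2.3) twice, we get
$$\frac{E(x,\bar u+t)}{t^2}\le\frac{|H_u|}{\tau}+\frac{H_{uu}}2+L\tau\le\frac{|H_u|}{|t_0|}+\frac{H_{uu}}2+L\tau\le\frac{E(x,\bar u+t_0)}{t_0^2}+2L\tau.$$
This proves the claim.

b) Choose $t(x)$ satisfying (4.4) measurably on $\{\alpha<\tau\}$. This set is the union of $O(|\log\tau|)$ sets
$$F_s:=\{x:\ \alpha(x)<\tau,\ s\le|t(x)|<2s\},\qquad s=2^j\tau\le\|b-a\|_\infty,\quad j\ge0.$$
Let $\sigma:=\tau^{1/\kappa_0}$, with $\tau$ so small that $\sigma\le\delta_0$. Note that $\sigma^\kappa\le\tau$.

Suppose that $|F_s|\ge\sigma$. Take $B\subset F_s$ with $|B|=\sigma$, and apply (4.3) to $u=\bar u+t\mathbf 1_B$. By (4.4) and lemma 2.1(i),
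$$c\,s^\gamma\sigma^{\gamma/r}\le C(\tau+\sigma^\kappa)s^2\sigma\le 2C\tau s^2\sigma.$$
Since $\tau\le s\le\|b-a\|_\infty$, it follows that
$$\tau^{\nu/\kappa_0}=\sigma^\nu\le C\tau s^{2-\gamma}\le C\tau^\theta.$$
As $\nu/\kappa_0<\theta$, this is impossible for small $\tau$, whatever $s$ is.

c) We have shown that $|\{\alpha<\tau\}|\le C\tau^{1/\kappa_0}|\log\tau|$ for small $\tau$. Since $1/\kappa<1/\kappa_0$, we get $1/\alpha\in L^{1/\kappa}(\Omega)$, and lemma 3.6(i) applies. □

**Theorem 4.4.** *Let $\operatorname{ess\,inf}(b-a)>0$, $1\le r<3$ and $0<\gamma<\gamma_m(r)$. Let $\bar u$ be a Pontryagin extremal satisfying* (SOC). *Then* (4.2) *holds if and only if there are $c,\varepsilon>0$ such that*
$$J(u)\ge J(\bar u)+c\|u-\bar u\|_r^\gamma\quad\text{for all }u\in\mathcal K\text{ with }\|y_u-\bar y\|_\infty\le\varepsilon.\tag{4.5}$$

*Proof.* If (4.2) holds, proposition 4.3 gives $(\mathrm S_m)$, and (4.5) follows from corollary 4.2.

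Conversely, (4.5), (3.3) and lemma 3.1 imply (4.3), so $(\mathrm S_m)$ holds again. By lemmas 3.1 and 3.5(i), $J(u)-J(\bar u)\le C\mathcal E(u)$ on $\mathcal K$. By lemma 3.5(iii) and (3.3), there is $\eta>0$ such that $\mathcal E(u)\le\eta$ implies $\|\delta y\|_\infty\le\varepsilon$. For such $u$, (4.2) follows from (4.5). For $\mathcal E(u)>\eta$, it follows from the boundedness of $\mathcal K$. □

We now show that the restrictions on $\gamma$ and on $b-a$ are needed. Assume that $0\in\Omega$, and take
$$a=\bar u=0,\qquad \varphi=-u,\qquad \ell=\begin{cases}e(x,u)-\Lambda uy&\text{if }m=1,\\ e(x,u)-\Lambda y^2&\text{if }m=2.\end{cases}\tag{4.6}$$
For $m=2$ the problem is uncoupled. We use two choices of $b$ and $e$:
$$(\mathrm A)\quad b=1,\quad e=|x|^{2q}u+u^3;\qquad\qquad(\mathrm B_k)\quad b=|x|^k,\quad e=|x|^{k+q}u\quad(k=0,1,2,\dots).$$
These data satisfy the assumptions of [1], including continuity in $x$, and those of (A) are polynomials.

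**Theorem 4.5.** *In each of these problems, $\bar u=0$ is a Pontryagin extremal and $\mathcal C=\{0\}$, so that* (SOC) *holds. Let $1\le r<3$.*

(i) *Condition* (4.2) *holds in* (A) *with $\gamma=r\frac{n+3q}{n+rq}$. It holds in* $(\mathrm B_k)$ *with $\gamma=r\frac{n+2k+q}{n+rk}$, provided that $k(r-2)\le q$.*

(ii) *If $\Lambda$ is large, $\bar u$ is not an $L^1$-weak local minimum. Except possibly in* $(\mathrm B_0)$, *it is not even a weak local minimum.*

*Consequently,* (SOC) *and* (4.2) *with $\gamma=\gamma_m(r)$ do not imply strong local optimality, even when $b-a=1$. If $b-a$ may vanish at one point, the same is true for $r=2$ and every $\gamma>2$.*

*Proof.* We have $\bar y=\bar p=0$, so $E=e\ge0$ and $H_u>0$ a.e. Thus $\mathcal C=\{0\}$. Since $y_u=Gu$ and $u\geq 0$,
$$J(u)=\mathcal E(u)-\Lambda[u]_m^2.\tag{4.7}$$

(i) Let $u\in\mathcal K\setminus\{0\}$ and $\rho>0$. In (A), apply the inequality $s^r\le s+s^3$ to $s=u/\rho^q$. This gives $u^r\le\rho^{q(r-3)}e(x,u)$ for $|x|\ge\rho$. Using Hölder's inequality on $\{|x|<\rho\}$, we obtain
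$$\|u\|_r^r\le C\rho^{n(1-r/3)}\mathcal E(u)^{r/3}+\rho^{q(r-3)}\mathcal E(u).$$
The choice $\rho^{n+3q}=\mathcal E(u)$ gives $\|u\|_r^r\le C\rho^{n+rq}$, as required.

In $(\mathrm B_k)$ we have $u^r\le|x|^{k(r-2)-q}e(x,u)$, and the exponent is nonpositive. Hence
$$\|u\|_r^r\le C\rho^{n+rk}+\rho^{k(r-2)-q}\mathcal E(u).$$
The choice $\rho^{n+2k+q}=\mathcal E(u)$ gives $\|u\|_r^r\le C\rho^{n+rk}$.

(ii) Take $u_\rho=\rho^q\mathbf 1_{O_\rho}$ and $\omega=n+3q$ in (A). Take $u_\rho=(\rho/2)^k\mathbf 1_{O_\rho}$ and $\omega=n+2k+q$ in $(\mathrm B_k)$. For small $\rho$ these controls belong to $\mathcal K$, and by lemma 2.1(iii),
$$\mathcal E(u_\rho)\le C\rho^\omega,\qquad [u_\rho]_m^2\ge c\rho^\omega.$$
If $\Lambda>C/c$, then (4.7) gives $J(u_\rho)<0=J(\bar u)$ for all small $\rho$. Moreover, $u_\rho\to0$ in $L^1(\Omega)$, and the convergence is uniform except in $(\mathrm B_0)$.

Finally, $\gamma_m(r)$ is the smaller of the exponents obtained for (A) and $(\mathrm B_0)$. For $r=2$, the exponent of $(\mathrm B_k)$ is $2+2q/(n+2k)$, which tends to $2$ as $k\to\infty$. □

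**Remark 4.6.** In (A), the Hamiltonian has a unique minimizer for every $x\in\overline\Omega$, $b-a=1$, and (SOC) holds. Yet $\alpha(x)=2|x|^q$ near the origin. Remark 4.24 in the October 2011 version of [1] asserts that these three properties imply global quadratic growth of the Hamiltonian, so it does not hold as stated. The theorems of [1] do not use that remark.

**Example 4.7.** Let $n\ge2$, and take (4.6) with $m=1$, $b=1$, $e=|x|^3u+u^3$ and any $\Lambda>0$. Then $\mathcal C=\{0\}$ and $\alpha\ge2|x|^{3/2}$. Lemma 3.6(i) applies with $\frac3{2n}<\kappa<\frac2n$. By corollary 4.2, $\bar u=0$ is a strict strong local minimum.

However, the Hamiltonian does not grow quadratically. Also, $Q(v)=-2\Lambda\int_\Omega v\,Gv\,dx<0$ for every $v\ne0$, so $Q$ is not coercive on any nontrivial extended cone. At $u=\rho^{1/2}\mathbf 1_{O_\rho}$, the second order Taylor polynomial of $J$ equals
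$$\int_\Omega|x|^3u\,dx-\Lambda[u]_1^2\le C\rho^{n+7/2}-c\Lambda\rho^{n+3},$$
which is negative for small $\rho$. Hence no sufficient condition that makes this polynomial locally nonnegative, such as the inequality in [6, assumption 3.4], can detect this minimum.

### 4.3 Characterization of the Hamiltonians for which the critical cone suffices

Suppose that $\bar u$ satisfies (SOC). We call *companion* of $(\mathcal{CP})$ any problem with the same $\Omega$ and $\mathcal K$ that satisfies **(H)**, has the same excess $E$ at $\bar u$, and satisfies (SOC) at $\bar u$. All companions have the same critical cone, and $(\mathcal{CP})$ is one of them.

**Theorem 4.8.** *Let $\bar u$ be a Pontryagin extremal of $(\mathcal{CP})$ satisfying* (SOC).

(i) *If* (Cap) *holds, $\bar u$ is a strict strong local minimum of every companion. If* (Cap) *fails, there is a companion, with the same $\bar y$, the same $\bar p$ and the same values of $Q$ on $\mathcal C$, for which $\bar u$ is not an $L^1$-weak local minimum.*

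(ii) *If* $(\mathrm S_2)$ *holds, $\bar u$ is a strict strong local minimum of every uncoupled companion. If* $(\mathrm S_2)$ *fails, there is an uncoupled companion for which $\bar u$ is not an $L^1$-weak local minimum.*

*Proof.* The positive assertions follow from proposition 3.4 and corollary 4.2. For the negative ones, assume that $(\mathrm S_m)$ fails, with $m=1$ in (i) and $m=2$ in (ii).

a) We first show that $H_{uu}\ge c_0$ a.e. on $Z$. Given a measurable $B\subset Z$, there is $v\in\mathcal C$ with $|v|=\mathbf 1_B$. By (2.1), (2.2) and lemma 2.1(i), $|N(v)|\le C[v]_1^2=o(|B|)$ as $|B|\to0$. Thus (SOC) gives $\int_BH_{uu}\,dx\ge(c_0-o(1))|B|$, which proves the claim. With $\rho:=c_0/(4L)$, (2.3) yields
$$E(x,\bar u(x)+t)\ge\tfrac{c_0}4t^2\quad\text{for a.a. }x\in Z\text{ and all feasible }t\text{ with }|t|\le\rho.\tag{4.8}$$

b) Since $(\mathrm S_m)$ fails, there are $M>0$ and $u_k\in\mathcal K$ with
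$$|\{u_k\ne\bar u\}|\to0,\qquad \mathcal E(u_k)<M[\delta u_k]_m^2.$$
Let $P_k:=Z\cap\{0<|\delta u_k|\le\rho\}$ and fix $\kappa\in(0,q/n)$. By lemma 2.1(i) and (4.8),
$$[\mathbf 1_{P_k}\delta u_k]_m^2\le C|P_k|^\kappa\mathcal E(u_k)=o\big([\delta u_k]_m^2\big).$$
Replace $u_k$ by $\bar u$ on $P_k$. This does not increase $\mathcal E(u_k)$, and it multiplies $[\delta u_k]_m$ by $1-o(1)$. Now define
$$g(x,v):=\begin{cases}(v-\bar u(x))^2/\rho&\text{if }x\in Z,\\ \operatorname{sign}(H_u(x))\,(v-\bar u(x))&\text{if }x\notin Z,\end{cases}\qquad g_k:=g(\cdot,u_k).$$
Off $Z$ we have $g_k=|\delta u_k|$. On $Z$, either $\delta u_k=0$ or $|\delta u_k|>\rho$. Hence, for large $k$,
$$g_k\ge|\delta u_k|,\qquad \mathcal E(u_k)<2M[g_k]_m^2.\tag{4.9}$$
Since $g_v(\cdot,\bar u)=0$ on $Z$ and critical directions vanish off $Z$, we also have
$$g(\cdot,\bar u)=0,\qquad g_v(\cdot,\bar u)\,v=0\quad\text{for all }v\in\mathcal C.\tag{4.10}$$

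c) Let $m=1$. For $\Lambda>0$ set
$$\tilde\varphi:=\varphi-(L+1)g,\qquad \tilde\ell:=\ell-(L+1)\bar p\,g-\Lambda(y-\bar y)g.$$
These data satisfy **(H)**, and
$$\tilde H(x,y,\bar p(x),v)=H(x,y,\bar p(x),v)-\Lambda(y-\bar y(x))g(x,v).$$
By (4.10), the state, the adjoint state and the excess at $\bar u$ are unchanged. So are $\zeta[v]$ and $Q(v)$ for $v\in\mathcal C$. The new problem is therefore a companion of the required kind.

Apply lemma 3.1 to it. The state increment for $u_k$ is $z_k=G_{V_k}f_k$, where $f_k:=(L+1)g_k-\delta\varphi_k$. By (3.1) and (4.9), $g_k\le f_k\le(2L+1)g_k$. The coefficients $V_k$ and $h_k$ of the new problem are bounded independently of $k$ and $\Lambda$, because neither $\tilde\varphi$ nor $\tilde H_{yy}$ involves $\Lambda$. By (2.1) and lemma 2.1(ii),
$$0\le z_k\le(2L+1)Gg_k,\qquad \int_\Omega g_kz_k\,dx\ge\int_\Omega g_k\,G_{V_k}g_k\,dx\ge c[g_k]_1^2.$$
Using (3.2), (2.2) and (4.9), we find
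$$\tilde J(u_k)-\tilde J(\bar u)=\mathcal E(u_k)+\int_\Omega\big((\delta H_{y,k}-\Lambda g_k)z_k+\tfrac12h_kz_k^2\big)\,dx\le(2M+C-c\Lambda)[g_k]_1^2,$$
with $c,C$ independent of $k$ and $\Lambda$. For large $\Lambda$ the right-hand side is negative for all large $k$. Since $\|\delta u_k\|_1\to0$, this proves (i).

d) Let $m=2$. Set $\tilde\varphi:=-g$ and $\tilde\ell:=E(x,v)-2My^2$. This problem is uncoupled and satisfies **(H)**. Its state and adjoint state at $\bar u$ vanish, so its excess is $E$. By (4.10), its Hessian equals $D$ on $\mathcal C$, so (SOC) holds by step a). Finally, (4.9) gives
$$\tilde J(u_k)-\tilde J(\bar u)=\mathcal E(u_k)-2M[g_k]_2^2<0,$$
which proves (ii). □

**Remark 4.9.** The companions constructed above are in general only measurable in $x$. Suppose that the original data and bounds are continuous, that $\bar u=a$, and that $H_u>0$ a.e. Then one can take $g=v-a(x)$, and the companions have continuous data, as in [1].

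Failure of (Cap) does not prevent $\bar u$ from being optimal for $(\mathcal{CP})$ itself. It means that strong optimality cannot be decided from $\bar y$, $\bar p$, $E$ and $Q|_{\mathcal C}$. Further information is then needed, such as the values of the Hessian on the larger cones used in [7, 8, 10].

## 5 Appendix

*Proof of lemma 2.1.* (i) The exponent conjugate to $s:=2/(1+\kappa)$ is $s'=2/(1-\kappa)$. Since $\kappa<\min\{1,2m/n\}$, the space $H^m(\Omega)$ embeds in $L^{s'}(\Omega)$. For $m=1$ this gives $[f]_1\le C\|f\|_s$ directly. For $m=2$ and $g\in L^2(\Omega)$, (2.1) gives
$$\int_\Omega g\,G|f|\,dx=\int_\Omega|f|\,Gg\,dx\le C\|f\|_s\|g\|_2,$$
so $[f]_2\le C\|f\|_s$. The second inequality in (i) is Hölder's.

(ii) We have
$$\int_\Omega f\,G_Vf\,dx=\sup_{z\in H^1_0(\Omega)\setminus\{0\}}\frac{\big(\int_\Omega fz\,dx\big)^2}{\int_\Omega(|\nabla z|^2+Vz^2)\,dx},$$
and the claim follows from Poincaré's inequality.

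(iii) Fix a smooth $\chi\ge0$ that equals $1$ on $\{|x|\le1\}$ and is supported in $\{|x|<2\}$. Let $\rho'\ge\rho$ satisfy $\{|x|<2\rho'\}\subset\Omega$, and set $z:=\chi(\cdot/\rho')$. Then
$$|O_\rho|=\int_\Omega\mathbf 1_{O_\rho}z\,dx=-\int_\Omega(G\mathbf 1_{O_\rho})\,\Delta z\,dx.$$
This quantity is at most $[\mathbf 1_{O_\rho}]_1\|\nabla z\|_2$, and also at most $[\mathbf 1_{O_\rho}]_2\|\Delta z\|_2$. Hence $[\mathbf 1_{O_\rho}]_m^2\ge c\rho^{2n}(\rho')^{2m-n}$. Take $\rho'=\rho$ if $n\ge2m$, and keep $\rho'$ fixed otherwise. □

*Proof of lemma 3.5.* (i) Let $\delta$ correspond to $\varepsilon=1$ in $(\mathrm S_m)$. Partition $\Omega$ into sets $B_1,\dots,B_I$ of measure at most $\delta$. Then
$$[\delta u]_m\le\sum_i[\mathbf 1_{B_i}\delta u]_m\le\sum_i\Big(\int_{B_i}E(x,u)\,dx\Big)^{1/2}\le\sqrt{I\,\mathcal E(u)}.$$

(ii) Choose $u(x)$ measurably as a zero of $E(x,\cdot)$ in $\mathcal K(x)$ farthest from $\bar u(x)$. Then $\mathcal E(u)=0$, so $u=\bar u$ by (i). Thus $\bar u(x)$ is the only zero for a.a. $x$.

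At such a point, suppose that $\alpha(x)=0$. Then $a(x)<b(x)$, and every minimizing sequence in the definition of $\alpha(x)$ converges to $\bar u(x)$. By (2.3), $H_u(x)=H_{uu}(x)=0$. If this happened on a set of positive measure, we could choose $u\in\mathcal K\setminus\{\bar u\}$ equal to $\bar u$ off that set. Then (2.3) would give $\mathcal E(\bar u+t\delta u)=O(t^3)$ as $t\downarrow0$, contradicting (i).

(iii) For $\tau>0$ we have
$$\|\delta u_k\|_2^2\le\tau^{-1}\mathcal E(u_k)+\|b-a\|_\infty^2\,|\{\alpha<\tau\}|.$$
Let $k\to\infty$ and then $\tau\downarrow0$, using (ii). □
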